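# Reflection, Refraction, and Shears: A Short Proof of Volume Conservation at Affine Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Hamiltonian Monte Carlo samples from piecewise smooth densities by reflecting or refracting the momentum wherever the energy jumps. Its correctness rests on a theorem of Afshar and Domke: if the boundaries are affine, the leapfrog simulation preserves volume wherever it is defined. We give a short proof that computes no derivative of the dynamics. When a collision is viewed as a map from the incoming line to the outgoing line, a refraction is a shear in polar coordinates and a reflection is a half-turn. The proof covers every dimension, any finite number of collisions per step, infinite walls, and jumps that vary along a boundary.

## 1 Introduction

Hamiltonian Monte Carlo (HMC) proposes moves by simulating a particle in a potential. Its acceptance rule is valid because the leapfrog simulation is reversible and preserves volume. For smooth potentials the second property is immediate, since every update is a shear [5].

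Many potentials are only piecewise smooth. Building on the exact samplers of Pakman and Paninski [7], Afshar and Domke [1] introduced *reflective HMC* (RHMC), in which the particle reflects or refracts at each discontinuity met during a position step. Their main theorem says that volume is still preserved when the boundaries are affine. To prove it, they differentiate the collision time, the point of impact and the outgoing momentum, and check that the derivatives of the jump cancel in the Jacobian determinant. They then cut each position step into pieces containing one collision.

Several related arguments are known. Fodor, Katz and Szabó [4, Appendix] had used the same position step in lattice QCD, with a block-matrix Jacobian calculation that also covers curved boundaries. Nishimura, Dunson and Lu [6, Theorem 2] and Tao and Jin [8, Theorem 3.1] prove symplecticity for piecewise constant jumps. Chumley et al. [2] treat such jumps by smoothing the potential. Symplecticity cannot give the full theorem, since it fails when the jump varies along a boundary (Section 4.1). The closest argument to ours is the classical one for billiards [3, Chapter 6], which adapts to refraction. It factors volume into time and a flux measure on the boundary, checks that a collision preserves the flux measure, and then passes from the collision map back to the motion over a fixed time.

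In this paper we show that the shear argument for ordinary HMC extends to RHMC. We label each straight flight by the state it would have had at time zero, a standard device in scattering theory. A collision with a hyperplane then multiplies two coordinates of the label by a common factor and leaves the others alone. From there, the only analytic facts needed are Fubini's theorem and the formula for area in polar coordinates. There is no determinant to expand, no measure on the boundary, and no subdivision of the time step. The polar coordinates are related to the classical time and energy coordinates behind the flux measure, as the angle encodes the collision time.

Sections 2 and 3 recall the algorithm, and Section 4 is the proof. The supplementary material, which the proof does not use, examines the initial states for which the algorithm has no output.

## 2 Reflection and Refraction at a Boundary

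Let the target be $P(\mathbf q)\propto e^{-U(\mathbf q)}$ on $\mathbb R^n$, and put $H(\mathbf q,\mathbf p)=U(\mathbf q)+\|\mathbf p\|^2/2$. Space is partitioned into a locally finite family of convex polytopes, possibly unbounded. In the interior of each, $U$ is either differentiable or identically $+\infty$. Nonconvex polyhedral regions can be subdivided, since a jump of zero does not affect the motion. Let $\Omega$ be the set of states $(\mathbf q,\mathbf p)$ with $\mathbf q$ interior to a polytope on which $U$ is finite.

A *boundary* is the relative interior of an $(n-1)$-dimensional intersection of two polytopes. The remaining points on the surfaces of the polytopes are *corners*.

A particle that reaches a boundary sees a jump $\Delta U\in(-\infty,+\infty]$, the potential on the far side minus that on the near side. The jump depends on the point of impact and the side of approach. The collision keeps the tangential momentum and multiplies the normal momentum $\mathbf p_\perp$ by

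$$
\lambda=\begin{cases}\sqrt{1-2\Delta U/\|\mathbf p_\perp\|^2} & \text{if } \|\mathbf p_\perp\|^2>2\Delta U \quad\text{(refraction)},\\[2pt] -1 & \text{otherwise}\quad\text{(reflection)}.\end{cases}\tag{1}
$$

The proof of volume conservation uses only two properties of $U$: the functions $\nabla U$ and $\Delta U$ are Borel, and a finite jump changes sign with the side of approach.

## 3 Leapfrog Dynamics with Reflection and Refraction

The simulation in [1, Algorithm 1] performs the following three updates $L$ times and then negates $\mathbf p$.

1. *Momentum step:* $\mathbf p\leftarrow\mathbf p-\epsilon\nabla U(\mathbf q)/2$.
2. *Position step:* move with velocity $\mathbf p$ for total time $\epsilon$, applying (1) at every boundary reached.
3. *Momentum step:* $\mathbf p\leftarrow\mathbf p-\epsilon\nabla U(\mathbf q)/2$.

These instructions define an output unless the particle hits a corner, a position step ends on a boundary, or a position step has infinitely many collisions. In those cases there is, respectively, no normal direction, no gradient, or no exit from the loop. Let $G\subseteq\Omega$ be the set of initial states for which the output is defined, and let $\mathcal D(\mathbf q,\mathbf p)$ be that output. This domain is left implicit in [1]. Every collision is approached from the interior of a convex polytope, so $\mathbf p_\perp\ne0$ in (1).

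The simulation is reversible. If the momentum is negated after a reflection, the particle returns from the same side with the same normal speed, and reflects again. If it is negated after a refraction, the particle sees the jump $-\Delta U$ and has squared normal speed $\|\mathbf p_\perp\|^2-2\Delta U>-2\Delta U$. It therefore refracts and regains the normal speed $\|\mathbf p_\perp\|$. Straight flights and momentum steps are retraced as well, and the sequence of updates is a palindrome. Hence

$$
\mathcal D(G)=G,\qquad \mathcal D\circ\mathcal D=\mathrm{id}.\tag{2}
$$

RHMC draws a standard normal $\mathbf p$ and accepts the move from $z=(\mathbf q,\mathbf p)$ to $\mathcal Dz$ with probability $\min(1,e^{H(z)-H(\mathcal Dz)})$. Count an undefined run as a rejection. When $z$ has density proportional to $e^{-H}$, the probability of an accepted move from a set $A$ to a set $B$ is proportional to

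$$
\int_G \mathbf 1_A(z)\,\mathbf 1_B(\mathcal Dz)\,\min\big(e^{-H(z)},e^{-H(\mathcal Dz)}\big)\,dz .
$$

If $\mathcal D$ preserves volume, then by (2) the substitution $z\mapsto\mathcal Dz$ exchanges $A$ and $B$. This gives detailed balance, so $P$ is stationary. It remains to prove that $\mathcal D$ preserves volume.

## 4 Conservation of Volume

We say that an injective Borel map *preserves volume* if it sends each Borel subset of its domain to a Borel set of the same Lebesgue measure. Restrictions and compositions inherit this property. By Fubini's theorem, it holds for every *shear* $(u,v)\mapsto(u,v+f(u))$ with $f$ Borel.

Start the clock at the beginning of a position step. Each straight flight in that step is part of a line $t\mapsto\mathbf q+t\mathbf p$, and we call $(\mathbf q,\mathbf p)$ its **label**. Thus $\mathbf q$ is found by extending the flight back to time zero, ignoring all boundaries.

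Fix a boundary. A rigid change of coordinates, which preserves volume in $(\mathbf q,\mathbf p)$ space, places it in the hyperplane $q_1=0$. Along an incoming line, the first coordinate is $q_1+tp_1$. Along the outgoing line, the first coordinate vanishes at the same time and has $\lambda$ times the slope, so it equals $\lambda(q_1+tp_1)$. The other coordinates are unaffected. Writing $\mathbf y=(q_2,p_2,\dots,q_n,p_n)$, the collision therefore acts on labels by

$$
(q_1,\;p_1,\;\mathbf y)\longmapsto(\lambda q_1,\;\lambda p_1,\;\mathbf y).\tag{3}
$$

### 4.1 Refraction

**Lemma 1.** *On the labels of lines that refract at a given affine boundary, the map (3) preserves volume.*

*Proof.* Use polar coordinates $(q_1,p_1)=(r\cos\theta,r\sin\theta)$ and put $s=r^2/2$, so that the volume element is $ds\,d\theta\,d\mathbf y$. Since $\lambda>0$, the map fixes $\theta$ and $\mathbf y$.

The line meets the boundary at time $-q_1/p_1=-\cot\theta$. This time and $\mathbf y$ determine the point of impact, and the sign of $\sin\theta$ determines the side of approach. So $\Delta U$ is a function of $(\theta,\mathbf y)$ alone. By (1) and $p_1^2=2s\sin^2\theta$, the remaining coordinate changes by

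$$
s\longmapsto\lambda^2s=s-\frac{\Delta U(\theta,\mathbf y)}{\sin^2\theta}.
$$

This is a shear. $\square$

*Remark.* The map need not be symplectic. The outgoing momenta $p_1'=\lambda p_1$ and $p_2'=p_2$ have Poisson bracket $\partial p_1'/\partial q_2$, which is nonzero wherever the jump has a nonzero derivative in the second coordinate.

### 4.2 Reflection

**Lemma 2.** *On the labels of lines that reflect at a given affine boundary, the map (3) preserves volume.*

*Proof.* Here $\lambda=-1$, so (3) is a half-turn of the $(q_1,p_1)$ plane. $\square$

### 4.3 The Full Leapfrog Simulation

**Theorem 1** (Afshar and Domke). *For a piecewise differentiable potential with affine boundaries, as in Section 2, and for all $L$ and $\epsilon>0$, the RHMC leapfrog simulation $\mathcal D$ preserves volume in $(\mathbf q,\mathbf p)$ space on its domain of definition $G$.*

*Proof.* At the start of a position step, the state is the label of the first flight. Each collision updates the label by (3), and the shear $(\mathbf q,\mathbf p)\mapsto(\mathbf q+\epsilon\mathbf p,\mathbf p)$ turns the last label into the state at the end of the step. Momentum steps are also shears, and the final negation is an isometry.

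The *itinerary* of a run lists, for each position step, the boundaries hit in order and whether each hit reflects or refracts. There are countably many itineraries $w$, and they partition $G$ into sets $G_w$. These sets are Borel, since the algorithm only evaluates and compares countably many Borel functions. On $G_w$, the map $\mathcal D$ is one fixed composition of the maps just listed, so it preserves volume by Lemmas 1 and 2. By (2), $\mathcal D$ is injective, so different sets $G_w$ have disjoint images. Hence, for every Borel $A\subseteq G$,

$$
\operatorname{vol}\mathcal D(A)=\sum_w\operatorname{vol}\mathcal D(A\cap G_w)=\sum_w\operatorname{vol}(A\cap G_w)=\operatorname{vol}A.\qquad\square
$$

## 5 Conclusion

With affine boundaries, RHMC preserves volume for the same reason as ordinary HMC: in suitable coordinates, each operation is a shear or an isometry. The jump may vary along a boundary in any Borel manner, because it depends only on coordinates that the shear holds fixed. Flatness of the boundaries is used to obtain (3), and we do not treat curved boundaries.

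---

# Supplementary Material

Theorem 1 covers every run that has an output. Whether almost every run has one is a separate question, which [1] does not address. We show that the answer is yes under a growth condition on $U$, and no in general.

## A When Almost Every Run Is Defined

Statements of the following kind are classical for billiards [3], and the counting argument below is a variant of Poincaré's recurrence argument. See also [9, Lemma A.7] for continuous piecewise affine potentials.

**Proposition 1.** *In the setting of Section 2, suppose that $U$ is bounded below and that $\|\nabla U(\mathbf q)\|\le M(1+\|\mathbf q\|)$ inside all polytopes where $U$ is finite. Then $\Omega\setminus G$ has volume zero.*

This applies to the test model of [1, Eq. 18], once it is cut along the hyperplanes $q_i\in\{0,\pm3,\pm6\}$.

*Proof.* Along each of the countably many finite partial itineraries, the current label is a volume-preserving function of the initial state. So only a null set of initial states can reach a given null set of labels in finitely many operations.

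*Corners and endpoints.* The corners lie in countably many affine subspaces of codimension two. A line meets $\{q_1=q_2=0\}$ only if its label satisfies $q_1p_2=q_2p_1$. The labels of lines through corners therefore form a null set, as do the labels with $\mathbf q+\epsilon\mathbf p$ on a boundary. It remains to show that the starting states of a single position step with infinitely many collisions form a null set.

*The labels stay bounded.* Along the motion within a position step, consider the function of the current state

$$
W=1+H-\inf U+\|\mathbf q\|^2/2 .
$$

The gradient bound gives $U$ a continuous extension to each polytope on which it is finite. By (1), collisions leave $W$ unchanged. Between collisions,

$$
\dot W=(\nabla U+\mathbf q)\cdot\mathbf p\le(M+1)(1+\|\mathbf q\|)\|\mathbf p\|\le2(M+1)W .
$$

So $W\le e^{2(M+1)\epsilon}W(0)$. The positions and momenta in the step are bounded, and hence so are its labels.

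*Counting collisions.* Fix a ball $B$ of labels, centered at the origin. Let $Z$ be the set of starting states that have infinitely many collisions in the step and all labels in $B$. By local finiteness, these runs meet only finitely many boundaries, say $m$. Among those whose $k$-th collision is at the boundary $\phi$, let $Z_{k,\phi}\subseteq B$ be the set of labels just after that collision.

The boundary and the outgoing label determine the time of the collision. Reversing the motion back to time zero then recovers both the starting state and $k$. Recovery of the starting state lets us sum over itineraries as in Theorem 1, giving $\sum_\phi\operatorname{vol}Z_{k,\phi}=\operatorname{vol}Z$ for every $k$. Recovery of $k$ shows that $Z_{1,\phi},Z_{2,\phi},\dots$ are disjoint. Therefore

$$
\sum_{k=1}^\infty\operatorname{vol}Z=\sum_\phi\sum_{k=1}^\infty\operatorname{vol}Z_{k,\phi}\le m\operatorname{vol}B<\infty,
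$$

so $\operatorname{vol}Z=0$. Taking the union over balls of integer radius finishes the proof. $\square$

## B A Target for Which the Simulation Need Not Terminate

Without a growth condition, $\Omega\setminus G$ can have positive volume even with finitely many boundaries. Cut the plane into eight sectors of angle $\pi/4$, and set

$$
U=\rho^4(1+2\beta/\pi),
$$

where $\rho=\|\mathbf q\|$ and $\beta\in(0,\pi/4)$ is the polar angle of $\mathbf q$ modulo $\pi/4$. Then $e^{-U}$ is integrable, and each counterclockwise crossing has $\Delta U=-\rho^4/2$.

Suppose the particle leaves a ray at radius $\rho$, with radial momentum $u$ and counterclockwise normal momentum $v$ satisfying

$$
0<u<\tfrac34\rho^2,\qquad \rho^2<v<\tfrac54\rho^2.\tag{4}
$$

It reaches the next ray after time $\rho/(v-u)<4/\rho$, and leaves it with

$$
\rho'=\frac{\sqrt2\,\rho v}{v-u}>\sqrt2\,\rho,\qquad u'=\frac{u+v}{\sqrt2},\qquad v'^2=\frac{(v-u)^2}{2}+\rho'^4 .
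$$

Thus $0<u'<\rho'^2/\sqrt2$ and $\rho'^4<v'^2<(1+\tfrac{25}{128})\rho'^4$, so (4) holds again. By induction, infinitely many collisions occur within time

$$
\frac4\rho\sum_{k\ge0}2^{-k/2}<\frac{14}\rho .
$$

The states strictly inside a flight that satisfies (4) with $\rho>14/\epsilon$ form a nonempty open set. So does the preimage of this set under the first momentum step. From those initial states, the first position step never finishes. The reference to the domain $G$ in Theorem 1 is therefore unavoidable.
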